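\documentclass[runningheads,a4paper]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\Eproof}{\hfill$\square$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\abs}[1]{\vert#1\vert}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\dom}[1]{\mathrm{dom}(#1)}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\db}{\mathbf{d}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\pb}{\mathbf{p}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\Gb}{\mathbf{G}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\xopt}{\mathbf{x}^{\star}}
\newcommand{\smin}{\underline{\sigma}}

\begin{document}
\mainmatter

\title{Short Newton steps are exact certificates for self-concordant-like minimization}
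\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Exact certificates for self-concordant-like minimization}
\authorrunning{}
\institute{}
\maketitle

\begin{abstract}
What do one gradient and one Hessian of a self-concordant-like function reveal about its global minimum?
The known general criteria compare the Newton decrement with the smallest eigenvalue of the Hessian, and deteriorate with the conditioning.
We show that this eigenvalue is not needed: the local data guarantee a minimizer if and only if the Newton step is shorter than $1/M$, where $M$ is the parameter of the class.
This holds in every norm and extends to composite problems, although the minimizer may be arbitrarily far away.
Short steps also give a sharp bound on the objective residual, and a full proximal-Newton step $\db$ contracts this residual by a factor $O(M^2\norm{\db}^2)$, whatever the conditioning.
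We also find the sharp threshold for generalized self-concordant functions of every order $2\leq\nu<3$, and a criterion of optimal order when the third derivative is only controlled along lines.
\end{abstract}

\section{Introduction}\label{sec:intro}
Our subject is the composite convex problem
\begin{equation}\label{eq:problem}
F^{\star} := \inf_{\xb\in\R^n}\set{F(\xb) := f(\xb) + g(\xb)},
\end{equation}
where $g$ is proper, closed and convex, and $f$ belongs to the following class.
Throughout, $\norm{\cdot}$ is a fixed norm on $\R^n$, and $\norm{\ub}_{\xb} := \ip{\nabla^2f(\xb)\ub,\ub}^{1/2}$.

\begin{definition}\label{de:scl}
A convex function $f\in\mathcal{C}^3(\R^n)$ is self-concordant-like with parameter $M>0$, written $f\in\mathcal{F}_M$, if:
\begin{equation}\label{eq:scl}
\abs{D^3f(\xb)[\vb,\ub,\ub]} \leq M\norm{\vb}\,\norm{\ub}_{\xb}^2, \qquad \forall\,\xb,\ub,\vb\in\R^n.
\end{equation}
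It is self-concordant-like along lines if \eqref{eq:scl} holds whenever $\vb=\ub$.
\end{definition}

The notion is due to Bach \cite{Bach2010}.
Tran-Dinh, Li and Cevher \cite{TLC2015} built on it a variable metric framework for \eqref{eq:problem}, with applications to logistic regression and geometric programming.
They state the definition along lines, and use the full inequality \eqref{eq:scl} to compare Hessians.
Later work takes \eqref{eq:scl} as the definition, often under the name quasi-self-concordance \cite{Carmon2020,Doikov2023,Sun2019}.
We treat both forms.

For a standard self-concordant function, a single point can settle global questions.
If the Newton decrement $\lambda$ is smaller than one, then a minimizer exists, and $\lambda$ controls the objective residual \cite{Nesterov2004,Nesterov1994}.
The counterpart in \cite[Lemma 1]{TLC2015} reads, for $g=0$ and the Euclidean norm:
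\begin{equation}\label{eq:old_test}
M\lambda < \sqrt{\smin},
\end{equation}
where $\smin$ is the smallest eigenvalue of $\nabla^2f(\xb)$.
One nearly flat direction makes this test fail, even if the gradient has no component along it.
This may look unavoidable, since a minimizer can escape along such a direction.
We therefore ask: \emph{exactly which gradients and Hessians guarantee that \eqref{eq:problem} has a solution, and what do they say about $F^{\star}$?}

The answer is governed by the scaled length $r:=M\norm{\db}$ of the Newton step $\db$, a quantity that the algorithms of \cite{TLC2015} already compute for their step-size.

\vspace{0.5ex}
\noindent\textbf{Contributions.} We prove the following results.
\begin{enumerate}
\item For $g=0$, all functions of $\mathcal{F}_M$ with a given gradient and a given nonsingular Hessian at $\xb$ have a minimizer if and only if $r<1$. We give the exact criterion for general $g$ as well. Compared with \eqref{eq:old_test}, the admissible gradients are larger by a factor of up to $\sqrt{\kappa}$, where $\kappa$ is the condition number of the Hessian.

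\item For $g=0$ and $r\leq1$, the objective residual is at most $\lambda^2$, and we find its exact worst case in terms of $r$ and $\lambda$. For $r>1$ no finite bound is possible. For any $g$, a full proximal-Newton step with $r\leq\ln(4/3)$ multiplies the residual by at most $\frac32r^2$. This yields a proximal-Newton method whose switching and stopping rules involve no eigenvalue.

\item For generalized self-concordant functions of order $\nu\in[2,3)$, we obtain a criterion of the same kind with a sharp constant, which for $\nu>2$ differs from the one-dimensional constant. For functions that are only self-concordant-like along lines, we improve \eqref{eq:old_test} by a factor of order $\sqrt{\ln(1/r)}$ and show that this order is optimal.
\end{enumerate}

\noindent\textbf{Relation to prior work.}
Criteria of the type \eqref{eq:old_test} appear in \cite{Bach2010,TLC2015} and, for all orders $\nu\in[2,3]$, in the work of Sun and Tran-Dinh \cite{Sun2019}.
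The smallest eigenvalue, or its analogue for a data-dependent norm, also defines the regions of fast Newton convergence in \cite{Doikov2023,Marteau2019}.
These arguments confine the minimizer to a ball around $\xb$ on which the Hessian is controlled.
Under our condition no such ball exists (Section \ref{subsec:far}), so a different argument is required.
The global rates of \cite{Carmon2020,Doikov2023,Karimireddy2018} avoid $\smin$, but they presuppose a solution and depend on the distance to it or on the size of a level set.

Our starting point, Lemma \ref{le:convexity}, refines an estimate of Doikov \cite{Doikov2023}, who uses the symmetry of $D^3f$ to bound the linearization error of the gradient in the fixed dual norm.
For explicit sums of univariate losses, the sufficiency of $r<1$ can also be seen by standard duality, and we regard that case as folklore (Section \ref{subsec:sums}).
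The proof of Theorem \ref{th:gsc} follows a $2\times2$ section of the Hessian along a segment, in the spirit of Hildebrand's optimal control analysis of standard self-concordance \cite{Hildebrand2021}.

\vspace{0.25ex}
\noindent\textbf{Paper organization.}
Section \ref{sec:prelim} fixes the notation.
Section \ref{sec:framework} states the certificates and applies them to the proximal-Newton method.
Section \ref{sec:examples} gives closed-form examples that show their limits.
The proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}
We recall two standard estimates, and then introduce the quantities attached to a proximal-Newton step.

\subsection{Basic definitions}
We write $\norm{\cdot}_{*}$ for the dual norm of $\norm{\cdot}$, and $g^{*}$ for the Fenchel conjugate of $g$.
The set $\dom{g^{*}}$ is nonempty and convex. It consists of the $\vb$ for which $g-\ip{\vb,\cdot}$ is bounded below, and so contains every subgradient of $g$ \cite{Rockafellar1970}.
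The Bregman divergence of $f$ is $B_f(\yb,\xb) := f(\yb)-f(\xb)-\ip{\nabla f(\xb),\yb-\xb}$.
For $f\in\mathcal{F}_M$ and $t:=M\norm{\yb-\xb}$, one has \cite{Bach2010,TLC2015}:
\begin{gather}
e^{-t}\nabla^2f(\xb) \preceq \nabla^2f(\yb) \preceq e^{t}\nabla^2f(\xb), \label{eq:hessian}\\
\omega(-t)\norm{\yb-\xb}_{\xb}^2 \leq B_f(\yb,\xb) \leq \omega(t)\norm{\yb-\xb}_{\xb}^2, \qquad \omega(t):=\frac{e^t-t-1}{t^2}. \label{eq:values}
\end{gather}
The bounds \eqref{eq:values} only need the condition along lines.

From now on, $\xb$ is a given point, and we assume that $\Hb:=\nabla^2f(\xb)\succ0$.
For $f\in\mathcal{F}_M$, this makes $f$ strictly convex, by \eqref{eq:hessian}.
We put $\norm{\vb}_{\xb}^{*}:=\ip{\Hb^{-1}\vb,\vb}^{1/2}$ and $\smin:=\min\set{\norm{\ub}_{\xb}^2 : \norm{\ub}=1}$.

\subsection{The proximal-Newton direction}
For $\xb\in\dom{F}$, the proximal-Newton direction $\db$ is the minimizer of $\ub\mapsto\ip{\nabla f(\xb),\ub}+\frac12\norm{\ub}_{\xb}^2+g(\xb+\ub)$.
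It is characterized by:
\begin{equation}\label{eq:optimality}
-\pb\in\partial g(\xb+\db), \qquad\text{where}\quad \pb:=\nabla f(\xb)+\Hb\db.
\end{equation}
We measure it in three ways:
\begin{equation}\label{eq:measures}
r:=M\norm{\db},\qquad \lambda:=\norm{\db}_{\xb},\qquad \delta:=g(\xb)-g(\xb+\db)-\ip{\nabla f(\xb),\db}.
\end{equation}
By \eqref{eq:optimality}, we have $\delta\geq\lambda^2$.
If $g=0$, then $\db=-\Hb^{-1}\nabla f(\xb)$ and $\delta=\lambda^2$.
Note that $r\leq M\lambda/\sqrt{\smin}$.

\section{Our certificate framework}\label{sec:framework}
We first construct a family of global affine minorants of $f$ from the data at $\xb$.
We then use them to certify existence, accuracy and the progress of a Newton step.
The last two subsections deal with neighboring function classes.

\subsection{Affine minorants from one Hessian}
Condition \eqref{eq:scl} can be read as a convexity property.

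\begin{lemma}\label{le:convexity}
For a convex $f\in\mathcal{C}^3(\R^n)$, the following are equivalent:
\begin{itemize}
\item[$\mathrm{a)}$] $f\in\mathcal{F}_M$.
\item[$\mathrm{b)}$] For every $\vb$, the function $\yb\mapsto M\norm{\vb}f(\yb)+\ip{\nabla f(\yb),\vb}$ is convex.
\item[$\mathrm{c)}$] $\norm{\nabla f(\yb)-\nabla f(\zb)-\nabla^2f(\zb)(\yb-\zb)}_{*}\leq MB_f(\yb,\zb)$ for all $\yb,\zb$.
\end{itemize}
\end{lemma}

The function in b) lies above its tangent plane at $\xb$.
This is a first order differential inequality for $f$ on every line parallel to $\vb$, including lines that pass far from $\xb$.
Integrating it gives our main tool. Let
\begin{equation}\label{eq:psi}
\psi(t):=\frac{t+(1-t)\ln(1-t)}{t^2}=\sum_{k\geq0}\frac{t^k}{(k+1)(k+2)},
\end{equation}
which increases from $\psi(0)=1/2$ to $\psi(1)=1$.

\begin{lemma}\label{le:minorant}
Let $f\in\mathcal{F}_M$ and $M\norm{\vb}\leq1$. Then, for all $\yb\in\R^n$:
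\begin{equation}\label{eq:minorant}
f(\yb)\geq f(\xb)+\ip{\nabla f(\xb)+\Hb\vb,\yb-\xb}-\psi(M\norm{\vb})\norm{\vb}_{\xb}^2.
\end{equation}
\end{lemma}

Far along a direction $\ub$, the lower bound in \eqref{eq:values} gives $B_f$ the slope $\ip{\Hb\ub,\ub}/(M\norm{\ub})$.
Lemma \ref{le:minorant} raises this slope to $\norm{\Hb\ub}_{*}/M$.

\subsection{Existence of a solution}
Define
\begin{equation}\label{eq:rstar}
r_{\star}:=\inf\set{M\norm{\Hb^{-1}(\nabla f(\xb)+\vb)} : \vb\in\dom{g^{*}}}.
\end{equation}
The choice $\vb=-\pb$ shows that $r_{\star}\leq r$, and equality holds if $g=0$.

\begin{theorem}\label{th:existence}
Let $f\in\mathcal{F}_M$.
\begin{itemize}
\item[$\mathrm{a)}$] The range of $\nabla f$ contains the open set
$\mathcal{E}:=\set{\nabla f(\xb)+\Hb\vb : M\norm{\vb}<1}$.
\item[$\mathrm{b)}$] If $r_{\star}<1$, and in particular if $r<1$, then \eqref{eq:problem} has a unique solution.
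\item[$\mathrm{c)}$] If $r_{\star}\geq1$, then there is $\tilde f\in\mathcal{F}_M$, with the same value, gradient and Hessian at $\xb$ as $f$, such that $\tilde f+g$ has no minimizer. If $r_{\star}>1$, then $\tilde f+g$ is moreover unbounded below.
\end{itemize}
\end{theorem}

The criterion is thus exact for each individual choice of the gradient, the Hessian, the norm and $g$.
Taking $g$ linear shows that $\mathcal{E}$ is the largest set covered by the gradients of all functions with the given data, much like the disc in Koebe's one-quarter theorem.

For a comparison with \eqref{eq:old_test}, let the norm be Euclidean, let $g=0$, and let $\sigma_i$ be the eigenvalues of $\Hb$.
The gradients accepted by \eqref{eq:old_test} form an ellipsoid with semi-axes $\sqrt{\sigma_i\smin}/M$.
Theorem \ref{th:existence} shows that the true semi-axes are $\sigma_i/M$.

\subsection{Objective residual and error bounds}
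The same condition makes $\delta$ a two-sided estimate of the residual.

\begin{theorem}\label{th:gap}
Let $f\in\mathcal{F}_M$ and $r\leq1$. Then:
\begin{equation}\label{eq:gap}
\frac{\delta}{4}\leq\delta-\omega(r)\lambda^2\leq F(\xb)-F^{\star}\leq\delta-(1-\psi(r))\lambda^2\leq\delta.
\end{equation}
For $g=0$, the upper bound reads $f(\xb)-\inf f\leq\psi(r)\lambda^2$, and it is attained for every $r\in(0,1]$ and $\lambda>0$.
\end{theorem}

For $g=0$, the worst-case residual therefore stays below $\lambda^2$ up to and including $r=1$, and jumps to $+\infty$ for $r>1$.
In the standard self-concordant theory, by contrast, the bound blows up as the threshold is approached.

The minorants also bound each linear functional of $\yb-\xb$ separately.

\begin{corollary}\label{co:error}
Let $f\in\mathcal{F}_M$. For all $\wb,\yb\in\R^n$:
\begin{equation}\label{eq:error}
\abs{\ip{\wb,\yb-\xb}}\leq\norm{\wb}_{\xb}^{*}\sqrt{2B_f(\yb,\xb)}+M\norm{\Hb^{-1}\wb}\,B_f(\yb,\xb).
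\end{equation}
\end{corollary}

If $\xb=\xopt$ solves \eqref{eq:problem}, then $B_f(\yb,\xopt)\leq F(\yb)-F^{\star}$.
Hence, in the Euclidean case, the error of an $\varepsilon$-solution along the $i$-th eigenvector of $\nabla^2f(\xopt)$ is at most $\sqrt{2\varepsilon/\sigma_i}+M\varepsilon/\sigma_i$.
Neither the other eigenvalues nor the distance to $\xopt$ enter this bound.

\subsection{Proximal-Newton algorithm}
The local analysis in \cite[Theorem 2]{TLC2015} bounds $\lambda/\sqrt{\smin}$ after a full step with $r\leq\ln(4/3)$.
Under the same hypothesis, we can bound the residual itself.

\begin{theorem}\label{th:newton}
Let $f\in\mathcal{F}_M$ and $m(r):=(1-r)e^{-r}-r^2e^r/8$. If $r\leq2/3$, then:
\begin{equation}\label{eq:newton1}
F(\xb+\db)-F^{\star}\leq\frac{e^r}{8m(r)^2}\,r^2\lambda^2.
\end{equation}
Consequently, if $r\leq\ln(4/3)$, then:
\begin{equation}\label{eq:newton2}
F(\xb+\db)-F^{\star}\leq\tfrac32r^2\left(F(\xb)-F^{\star}\right).
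\end{equation}
The coefficient in \eqref{eq:newton1} tends to $1/8$ as $r\to0$, and this limit is optimal.
\end{theorem}

One cannot obtain this result by applying Theorem \ref{th:gap} at $\xb+\db$, because the next Newton step may be arbitrarily long (Section \ref{subsec:far}).
For the same reason, Algorithm \ref{alg:newton} tests the length at every iteration.
Its damped step-size is that of \cite{TLC2015}.

\begin{algorithm}[!ht]\caption{(Proximal-Newton algorithm with a certified output)}\label{alg:newton}
\begin{algorithmic}
\STATE {\bfseries Initialization:} Choose $\varepsilon>0$ and $\xb^0\in\dom{F}$ with $\nabla^2f(\xb^0)\succ0$.
\FOR{$k=0,1,2,\dots$}
\STATE 1. Compute the direction $\db^k$ at $\xb^k$, and $r_k$, $\delta_k$ as in \eqref{eq:measures}.
\STATE 2. If $r_k<1$ and $\delta_k\leq\varepsilon$, return $\xb^k$.
\STATE 3. Put $\alpha_k:=1$ if $r_k\leq\ln(4/3)$, and $\alpha_k:=r_k^{-1}\ln(1+r_k)$ otherwise.
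\STATE 4. Set $\xb^{k+1}:=\xb^k+\alpha_k\db^k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{corollary}\label{co:algorithm}
Let $f\in\mathcal{F}_M$. Algorithm \ref{alg:newton} terminates if and only if \eqref{eq:problem} has a solution, and its output satisfies $F(\xb^k)-F^{\star}\leq\varepsilon$.
No step increases $F$, and each full step divides the residual by at least $8$.
\end{corollary}

We make no claim about the number of damped steps.

\subsection{Generalized self-concordant functions}
Sun and Tran-Dinh \cite{Sun2019} interpolate between \eqref{eq:scl} and standard self-concordance by the condition:
\begin{equation}\label{eq:gsc}
\abs{D^3f(\yb)[\vb,\ub,\ub]}\leq M\norm{\vb}_{\yb}^{\nu-2}\norm{\vb}_2^{3-\nu}\norm{\ub}_{\yb}^2,\qquad \nu\in[2,3].
\end{equation}
For $g=0$, they prove that a minimizer exists if $M\lambda<\frac{2}{4-\nu}\smin^{(3-\nu)/2}$.
Lemma \ref{le:convexity} is not available for $\nu>2$, but the eigenvalue can still be removed.

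\begin{theorem}\label{th:gsc}
Let $f$ be a closed convex function with an open domain, on which it is $\mathcal{C}^3$, has a positive definite Hessian, and satisfies \eqref{eq:gsc}.
Let $\xb\in\dom{F}$ and $r_{\nu}:=M\lambda^{\nu-2}\norm{\db}_2^{3-\nu}$.
If $r_{\nu}\leq1$, then $F(\xb)-F^{\star}\leq\frac83\delta$.
If $r_{\nu}<1$, then \eqref{eq:problem} has a unique solution.
For each $\nu\in[2,3)$, the threshold $1$ for existence cannot be increased, even when $n=2$ and $g=0$.
\end{theorem}

For $n=1$, the result of \cite{Sun2019} allows $r_{\nu}<2/(4-\nu)$.
So for $2<\nu<3$ the worst case is not one-dimensional.
At $\nu=3$, the classical threshold is $2$ in all dimensions, so the optimal threshold is discontinuous at standard self-concordance.

\subsection{Functions that are self-concordant-like along lines}
The proof of \eqref{eq:old_test} uses only the condition along lines.
Under that hypothesis the eigenvalue cannot be dropped, but a short step still helps.

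\begin{theorem}\label{th:lines}
There is an absolute constant $c>0$ with the following property.
Let $f$ be self-concordant-like along lines for the Euclidean norm, and let $\db\neq0$.
Then \eqref{eq:problem} has a solution whenever:
\begin{equation}\label{eq:lines}
M^2\lambda^2<\smin\cdot\max\set{1,\;c\ln(1/r)}.
\end{equation}
The statement is false for every $c>9$, even when $n=2$, $g=0$ and $r$ is arbitrarily small.
\end{theorem}

The two forms in Definition \ref{de:scl} are identified in \cite[Theorem 3]{TLC2015}.
By Theorems \ref{th:existence} and \ref{th:lines}, they must be kept apart for our question.

\section{Analytical examples}\label{sec:examples}
The first example relates our test to duality.
The others show that its scope cannot be widened; in them, $g=0$ and the norm is Euclidean.

\subsection{Geometric programming and logistic regression}\label{subsec:sums}
Let $f(\xb)=\sum_je^{\ip{\ab_j,\xb}+b_j}$, where the $\ab_j$ span $\R^n$.
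Then $f\in\mathcal{F}_1$ for the norm $\norm{\vb}=\max_j\abs{\ip{\ab_j,\vb}}$, and
\begin{equation*}
\nabla f(\xb)+\Hb\vb=\sum_je^{\ip{\ab_j,\xb}+b_j}\left(1+\ip{\ab_j,\vb}\right)\ab_j.
\end{equation*}
For $\norm{\vb}<1$ all the weights are positive, so they form a strictly feasible point of the dual of minimizing $f-\ip{\nabla f(\xb)+\Hb\vb,\cdot}$; cf.\ \cite{Boyd2004}.
The logistic loss is similar. There, the test asks that the Newton step change every linear predictor by less than one.
Theorem \ref{th:existence} shows that the conclusion needs no such representation of $f$, and that nothing better can be deduced from the local data and $M$.

\subsection{A short step with a distant minimizer}\label{subsec:far}
Fix $t\in(0,1)$, let $\eta>0$ and $\ab:=(1,\eta)$, and consider:
\begin{equation*}
f(\xb):=\tfrac12x_1^2+tx_1+e^{\ip{\ab,\xb}}-(1-t)\ip{\ab,\xb},\qquad M=\sqrt{1+\eta^2}.
\end{equation*}
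At the origin, $\db=(-t,0)$, $r=Mt$, $\lambda^2=2t^2$ and $\smin\leq\eta^2$.
As $\eta\to0$, we have $r\to t$, while $M\lambda/\sqrt{\smin}\to\infty$.
The minimizer is $\xopt=\left(-t,\,(t+\ln(1-t))/\eta\right)$, and the second Newton step has length $(1-(1-t)e^t)/\eta$.
Both are unbounded as $\eta\to0$, however small $t$ is.

\subsection{The threshold for $2<\nu<3$}\label{subsec:gsc_example}
Let $\gamma:=(\nu-2)/2\in(0,1/2)$ and $\theta\in(0,1)$.
Let $w:\R\to(0,\infty)$ solve $w'=w\min\set{1,(w/\theta)^{\gamma}}$ with $w(0)=1$.
Using $w$ as the variable of integration gives
$J:=\int_{-\infty}^0w=\frac{\theta}{1-\gamma}+1-\theta\leq1+\theta$.
Take $\varphi$ with $\varphi'(s)=\int_{-\infty}^sw$, take $\eta>0$ with $(2\eta)^{1-2\gamma}\leq\theta$, and put:
\begin{equation*}
f(\xb):=\tfrac12x_1^2+Jx_1+\theta\varphi(\ip{\ab,\xb}),\qquad \ab:=(1,\eta).
\end{equation*}
Since $\partial f/\partial x_2>0$, there is no minimizer.

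We have $\norm{\vb}_{\xb}^2=v_1^2+\theta w\ip{\ab,\vb}^2$, with $w$ evaluated at $\ip{\ab,\xb}$.
Hence \eqref{eq:gsc} holds with $M=1+\theta$, provided that:
\begin{equation*}
\min\set{1,(w/\theta)^{\gamma}}\abs{\ip{\ab,\vb}}\leq(1+\theta)\norm{\vb}_{\xb}^{2\gamma}\norm{\vb}_2^{1-2\gamma}.
\end{equation*}
If $\abs{\ip{\ab,\vb}}\leq(1+\theta)\abs{v_1}$, this is true because both norms are at least $\abs{v_1}$.
Otherwise $\eta\abs{v_2}\geq\frac{\theta}{2}\abs{\ip{\ab,\vb}}$, and the right-hand side is at least
\begin{equation*}
(\theta w)^{\gamma}\Big(\frac{\theta}{2\eta}\Big)^{1-2\gamma}\abs{\ip{\ab,\vb}}\geq(w/\theta)^{\gamma}\abs{\ip{\ab,\vb}}.
\end{equation*}
At the origin, $\db=(-J,0)$ and $\lambda=J\sqrt{1+\theta}$.
Thus $r_{\nu}\leq(1+\theta)^3$, and this bound tends to $1$ as $\theta\to0$.

\subsection{A radial function}\label{subsec:radial}
Let $k(\rho):=\ln\cosh\rho$ and $f(\xb):=k(\norm{\xb}_2)-\ip{\ab,\xb}$ on $\R^2$, where $\norm{\ab}_2=1$.
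This function is smooth, and it has no minimizer because $k'<1$.
Let $\varphi$ be its restriction to a line with unit speed.
At a point of norm $\rho>0$ where the line makes the angle $\vartheta$ with the radius, we have:
\begin{equation*}
\varphi''=k''\cos^2\vartheta+\frac{k'}{\rho}\sin^2\vartheta,\qquad
\varphi'''=k'''\cos^3\vartheta+\frac{3}{\rho}\Big(k''-\frac{k'}{\rho}\Big)\cos\vartheta\sin^2\vartheta.
\end{equation*}
Here $\abs{k'''}\leq2k''$, and
$0\leq1-\frac{\rho k''}{k'}=1-\frac{2\rho}{\sinh2\rho}\leq\min\{1,\frac23\rho^2\}\leq\rho$.
Therefore $\abs{\varphi'''}\leq3\varphi''$, so $f$ is self-concordant-like along lines with $M=3$.

Choose $\xb=(R,0)$ and $\ab=(\tanh R,1/\cosh R)$.
Then $\Hb$ is diagonal with entries $\cosh^{-2}R$ and $R^{-1}\tanh R$, and $\db=(0,R/\sinh R)$. Hence:
\begin{equation*}
r=\frac{3R}{\sinh R},\qquad \frac{M^2\lambda^2}{\smin}=9R\coth R=(9+o(1))\ln\frac1r\quad\text{as }R\to\infty.
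\end{equation*}

\section{Conclusions}\label{sec:conclusions}
For self-concordant-like functions, the scaled length of the Newton step decides whether the local data carry global information, as the Newton decrement does in the classical theory.
When this length is below one, a solution exists and the objective residual is known up to a constant factor.
When it is below $\ln(4/3)$, a full step contracts the residual in proportion to its square.
None of these facts depends on the conditioning or on the location of the solution.
Our bound on the residual is exact in terms of $r$ and $\lambda$. Its exact value for each prescribed gradient and Hessian remains open, as does the best constant in Theorem \ref{th:lines}.

\newpage
\appendix
\section{Appendix: Short Newton steps are exact certificates for self-concordant-like minimization}
We begin with the properties of $\mathcal{F}_M$, and then prove the theorems in the order in which they were stated.

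\subsection{Properties of self-concordant-like functions}
By \eqref{eq:scl}, the derivative of $s\mapsto\norm{\ub}^2_{\xb+s(\yb-\xb)}$ is bounded in absolute value by $M\norm{\yb-\xb}$ times the function itself.
Gronwall's inequality gives \eqref{eq:hessian}.
Taking $\ub=\yb-\xb$ and integrating twice gives \eqref{eq:values}.
Moreover, the symmetric matrix $D^3f(\yb)[\vb]$ lies between $\pm M\norm{\vb}\nabla^2f(\yb)$, so:
\begin{equation}\label{eq:polarized}
\abs{D^3f(\yb)[\vb,\ub,\wb]}\leq M\norm{\vb}\,\norm{\ub}_{\yb}\norm{\wb}_{\yb}.
\end{equation}

\noindent\textbf{Proof of Lemma \ref{le:convexity}.}
The function in b) has the Hessian $M\norm{\vb}\nabla^2f(\yb)+D^3f(\yb)[\vb]$.
These matrices are positive semidefinite for both $\vb$ and $-\vb$ exactly when \eqref{eq:scl} holds.
Hence a) and b) are equivalent.
The gradient inequality for the same function reads:
\begin{equation*}
M\norm{\vb}B_f(\yb,\zb)+\ip{\nabla f(\yb)-\nabla f(\zb)-\nabla^2f(\zb)(\yb-\zb),\vb}\geq0.
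\end{equation*}
Requiring it for all $\vb$, $\yb$ and $\zb$ is equivalent to c).
\Eproof

\vspace{1ex}
\noindent\textbf{Proof of Lemma \ref{le:minorant}.}
Put $t:=M\norm{\vb}$.
By continuity in $\vb$, we may assume $0<t<1$.
The function $h:=B_f(\cdot,\xb)$ is nonnegative and belongs to $\mathcal{F}_M$.
By Lemma \ref{le:convexity}, the function $q:=th+\ip{\nabla h,\vb}$ is convex.
Since $q(\xb)=0$ and $\nabla q(\xb)=\Hb\vb$, we have:
\begin{equation*}
q(\zb)\geq\ip{\Hb\vb,\zb-\xb},\qquad\forall\,\zb\in\R^n.
\end{equation*}
Now observe that $\frac{d}{ds}\left[e^{-ts}h(\yb-s\vb)\right]=-e^{-ts}q(\yb-s\vb)$.
For any $S>0$, this gives:
\begin{align*}
h(\yb)&=e^{-tS}h(\yb-S\vb)+\int_0^Se^{-ts}q(\yb-s\vb)\,ds\\
&\geq\ip{\Hb\vb,\yb-\xb}\int_0^Se^{-ts}\,ds-\norm{\vb}_{\xb}^2\int_0^Sse^{-ts}\,ds.
\end{align*}
For $S:=-t^{-1}\ln(1-t)$, the two integrals in the last line equal $1$ and $\psi(t)$, respectively.
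This is \eqref{eq:minorant}.
\Eproof

\vspace{1ex}
\noindent\textbf{Proof of Corollary \ref{co:error}.}
Let $t:=M\norm{\Hb^{-1}\wb}$ and $s>0$.
We apply Lemma \ref{le:minorant} to $\vb=\pm(t+s)^{-1}\Hb^{-1}\wb$.
The series \eqref{eq:psi} shows that $\psi(\tau)\leq\frac{1}{2(1-\tau)}$, so $\psi(M\norm{\vb})\leq\frac{t+s}{2s}$.
Multiplying \eqref{eq:minorant} by $t+s$, we get:
\begin{equation*}
\abs{\ip{\wb,\yb-\xb}}\leq(t+s)B_f(\yb,\xb)+\frac{(\norm{\wb}_{\xb}^{*})^2}{2s}.
\end{equation*}
Taking the infimum over $s$ yields \eqref{eq:error}.
\Eproof

\subsection{Proof of Theorem \ref{th:existence}: The exact existence criterion}\label{app:existence}
\noindent\textbf{Parts a) and b).}
By Lemma \ref{le:minorant}, the function $f-\ip{\wb,\cdot}$ is bounded below for every $\wb\in\mathcal{E}$.
Fix such a $\wb$.
As $\mathcal{E}$ is open, it contains the $2n$ points $\wb\pm\eta\eb_i$ for some $\eta>0$, where the $\eb_i$ are the coordinate vectors.
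Hence, for some constant $C$:
\begin{equation}\label{eq:coercive}
f(\yb)-\ip{\wb,\yb}\geq\eta\norm{\yb}_{\infty}-C,\qquad\forall\,\yb\in\R^n.
\end{equation}
The left-hand side therefore has a minimizer, at which $\nabla f=\wb$.
This proves a).

If $r_{\star}<1$, there is $\vb\in\dom{g^{*}}$ with $\wb:=-\vb\in\mathcal{E}$.
Then $g+\ip{\wb,\cdot}$ is bounded below.
Adding it to \eqref{eq:coercive} shows that the proper closed function $F$ is coercive.
So $F$ has a minimizer, which is unique by strict convexity.

\vspace{1ex}
\noindent\textbf{Part c).}
By \eqref{eq:rstar}, the open convex set $\set{\nabla f(\xb)+\Hb\wb : M\norm{\wb}<r_{\star}}$ does not meet the convex set $-\dom{g^{*}}$.
Separating the two sets, we obtain $\ub\neq0$ such that:
\begin{equation}\label{eq:separation}
\ip{\nabla f(\xb),\ub}+\frac{r_{\star}}{M}\norm{\Hb\ub}_{*}+\bar g\leq0,\qquad \bar g:=\sup_{\vb\in\dom{g^{*}}}\ip{\vb,\ub}.
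\end{equation}
Since $g=g^{**}$, we have $g(\yb+s\ub)\leq g(\yb)+s\bar g$ for all $\yb$ and $s\geq0$.
Define:
\begin{equation*}
\ab:=\frac{M\Hb\ub}{\norm{\Hb\ub}_{*}},\qquad
\mu:=\frac{\norm{\Hb\ub}_{*}^2}{M^2\ip{\Hb\ub,\ub}},\qquad
\Hb_0:=\Hb-\mu\ab\ab^T=\Hb-\frac{\Hb\ub\ub^T\Hb}{\ip{\Hb\ub,\ub}}.
\end{equation*}
Then $\Hb_0\ub=0$, and $\Hb_0\succeq0$ by the Cauchy-Schwarz inequality.
Let
\begin{equation*}
\tilde f(\xb+\zb):=f(\xb)+\ip{\nabla f(\xb),\zb}+\tfrac12\ip{\Hb_0\zb,\zb}+\mu\left(e^{-\ip{\ab,\zb}}-1+\ip{\ab,\zb}\right).
\end{equation*}
This function has the same value, gradient and Hessian at $\xb$ as $f$.
It belongs to $\mathcal{F}_M$, because only the exponential term has a third derivative, and $\norm{\ab}_{*}=M$.
As $\mu\ip{\ab,\ub}=\norm{\Hb\ub}_{*}/M$, we have for every $\zb$:
\begin{equation*}
\ip{\nabla\tilde f(\xb+\zb),\ub}=\ip{\nabla f(\xb),\ub}+\frac{\norm{\Hb\ub}_{*}}{M}\left(1-e^{-\ip{\ab,\zb}}\right)<\ip{\nabla f(\xb),\ub}+\frac{\norm{\Hb\ub}_{*}}{M}.
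\end{equation*}
Together with \eqref{eq:separation}, this shows that for all $\yb\in\dom{g}$ and $s>0$:
\begin{equation*}
(\tilde f+g)(\yb+s\ub)<(\tilde f+g)(\yb)-s(r_{\star}-1)\norm{\Hb\ub}_{*}/M.
\end{equation*}
Both claims of c) follow.
\Eproof

\subsection{Proof of Theorem \ref{th:gap}: The objective residual}\label{app:gap}
Lemma \ref{le:minorant} with $\vb=\db$, and the inclusion \eqref{eq:optimality}, give for every $\yb$:
\begin{align*}
f(\yb)&\geq f(\xb)+\ip{\pb,\yb-\xb}-\psi(r)\lambda^2,\\
g(\yb)&\geq g(\xb+\db)-\ip{\pb,\yb-\xb-\db}.
\end{align*}
We add these inequalities and use $\ip{\pb,\db}=\ip{\nabla f(\xb),\db}+\lambda^2$.
The result is $F(\yb)\geq F(\xb)-\delta+(1-\psi(r))\lambda^2$, which gives the upper bounds in \eqref{eq:gap}.

By \eqref{eq:values} and the convexity of $g$, we have, for any value of $r$ and any $\alpha\in[0,1]$:
\begin{equation}\label{eq:descent}
F(\xb+\alpha\db)\leq F(\xb)-\alpha\delta+\alpha^2\omega(\alpha r)\lambda^2.
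\end{equation}
The case $\alpha=1$ gives the lower bounds, since $\lambda^2\leq\delta$ and $\omega(r)\leq e-2<3/4$.

For sharpness, take $n=1$ and
\begin{equation}\label{eq:extremal}
f(x)=\frac{\lambda^2}{r^2}\left(e^{Mx}-(1-r)Mx\right).
\end{equation}
At $x=0$, the Newton step is $-r/M$ and its local norm is $\lambda$.
Minimizing over $x$ gives $f(0)-\inf f=\psi(r)\lambda^2$.
\Eproof

\subsection{Proof of Theorem \ref{th:newton}: Contraction of the residual}
We may assume $\db\neq0$.
The function $m$ decreases on $[0,1]$ and $m(2/3)>0$, so $m(r)>0$.
Put $\zb:=\xb+\db$ and $\beta:=\frac12re^{r/2}$.

\vspace{1ex}
\noindent\textbf{Reduction to a segment.}
By Theorem \ref{th:existence}a), there is $\yb$ with $\nabla f(\yb)=\pb$.
Define $\ub:=\yb-\zb$ and, for $t\in[0,1]$:
\begin{equation*}
a(t):=\norm{\ub}_{\zb+t\ub}^2,\qquad A(t):=\int_0^ta(s)\,ds,\qquad S(t):=\int_0^t\sqrt{a(s)}\,ds.
\end{equation*}
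Let $I:=A(1)=\ip{\pb-\nabla f(\zb),\ub}$.
For every $\wb$, we have $f(\wb)\geq f(\yb)+\ip{\pb,\wb-\yb}$ and $g(\wb)\geq g(\zb)-\ip{\pb,\wb-\zb}$.
Therefore:
\begin{equation}\label{eq:reduction}
F(\zb)-F^{\star}\leq B_f(\zb,\yb)=I-B_f(\yb,\zb)=I-\int_0^1A(t)\,dt.
\end{equation}
It remains to bound $A(t)$ from below, without any bound on $\norm{\ub}$.

\vspace{1ex}
\noindent\textbf{Translating the Newton step.}
We move the segment $[\xb,\zb]$ along $\ub$ and follow its linearization error:
\begin{equation*}
E(t):=\ip{\nabla f(\xb+t\ub)+\nabla^2f(\xb+t\ub)\db-\nabla f(\zb+t\ub),\,\ub},\qquad E(0)=I.
\end{equation*}
By \eqref{eq:scl} and \eqref{eq:hessian}:
\begin{equation*}
E'(t)=\norm{\ub}^2_{\xb+t\ub}+D^3f(\xb+t\ub)[\db,\ub,\ub]-a(t)\geq\left((1-r)e^{-r}-1\right)a(t).
\end{equation*}
Since $A(t)\leq I$, it follows that:
\begin{equation}\label{eq:E_lower}
E(t)\geq(1-r)e^{-r}I.
\end{equation}
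Next, let $\ell(t):=\norm{\db}_{\xb+t\ub}>0$.
Taylor's formula in the direction $\db$, followed by \eqref{eq:polarized} and \eqref{eq:hessian}, gives:
\begin{align}
E(t)&=-\int_0^1(1-s)\,D^3f(\xb+s\db+t\ub)[\db,\db,\ub]\,ds\notag\\
&\leq r\int_0^1(1-s)\,e^{sr/2}\ell(t)\,e^{(1-s)r/2}\sqrt{a(t)}\,ds=\beta\ell(t)\sqrt{a(t)}.\label{eq:E_upper}
\end{align}
In the same way, $2\ell\ell'=D^3f(\xb+t\ub)[\db,\db,\ub]\leq2\beta\ell\sqrt{a}$.
Hence $\ell(t)\leq\lambda+\beta S(t)$.

\vspace{1ex}
\noindent\textbf{Conclusion.}
From \eqref{eq:E_lower} and \eqref{eq:E_upper}, we get $(1-r)e^{-r}I\leq\beta(\lambda+\beta S)S'$.
We integrate over $[0,t]$ and use $S(t)^2\leq tA(t)\leq tI$:
\begin{equation*}
(1-r)e^{-r}It\leq\beta\lambda S(t)+\tfrac12\beta^2S(t)^2\leq\beta\lambda\sqrt{tA(t)}+\tfrac12\beta^2It.
\end{equation*}
As $m(r)=(1-r)e^{-r}-\beta^2/2>0$, this means that $A(t)\geq t\,m(r)^2I^2/(\beta\lambda)^2$.
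Substituting into \eqref{eq:reduction} and maximizing over $I$, we obtain:
\begin{equation*}
F(\zb)-F^{\star}\leq I-\frac{m(r)^2I^2}{2\beta^2\lambda^2}\leq\frac{\beta^2\lambda^2}{2m(r)^2},
\end{equation*}
which is \eqref{eq:newton1}.

For $r\leq\ln(4/3)$, we have $m(r)\geq0.52$, so $e^r/(8m(r)^2)\leq0.62$.
Also $\omega(r)\leq0.56$, so $F(\xb)-F^{\star}\geq0.44\lambda^2$ by \eqref{eq:gap}.
Since $0.62/0.44<3/2$, we get \eqref{eq:newton2}.
Finally, for the function \eqref{eq:extremal}, the residual after the step equals
\begin{equation*}
\frac{\lambda^2}{r^2}\left(e^{-r}-(1-r)^2+(1-r)\ln(1-r)\right)=\Big(\frac18+O(r)\Big)r^2\lambda^2,
\end{equation*}
which proves the last claim.
\Eproof

\subsection{Proof of Corollary \ref{co:algorithm}: Certified termination}
If the algorithm stops, then Theorems \ref{th:existence} and \ref{th:gap} give the existence of a solution and the stated accuracy.
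The claim about full steps follows from \eqref{eq:newton2} and $\frac32\ln^2(4/3)<1/8$.

We use \eqref{eq:descent} and $\lambda_k^2\leq\delta_k$.
A full step decreases $F$ by at least $0.44\delta_k$.
A damped step decreases it by at least
\begin{equation*}
\frac{(1+r_k)\ln(1+r_k)-r_k}{r_k^2}\,\delta_k\geq\frac{\delta_k}{2+r_k},
\end{equation*}
because $\ln(1+t)\geq2t/(2+t)$ for $t\geq0$.
In both cases the decrease is at least $\delta_k/(3+r_k)$.

Suppose that a solution exists and that the algorithm never stops.
Then $\delta_k/(3+r_k)\to0$.
The solution is unique, so the sublevel sets of $F$ are bounded.
By \eqref{eq:hessian}, there is $\mu>0$ with $\delta_k\geq\lambda_k^2\geq\mu r_k^2$ for all $k$.
Thus $r_k\to0$, and then $\delta_k\to0$.
The test in Step 2 is eventually met, a contradiction.
\Eproof

\subsection{Proof of Theorem \ref{th:gsc}: Generalized self-concordant functions}
Let $\gamma:=(\nu-2)/2\in[0,1/2]$ and $C:=2/(1-\gamma^2)\leq8/3$.
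We prove the following substitute for Lemma \ref{le:minorant}. If $M\norm{\vb}_{\xb}^{2\gamma}\norm{\vb}_2^{1-2\gamma}\leq1$, then:
\begin{equation}\label{eq:gsc_minorant}
B_f(\yb,\xb)\geq\ip{\Hb\vb,\yb-\xb}-C\norm{\vb}_{\xb}^2,\qquad\forall\,\yb\in\dom{f}.
\end{equation}
We may assume $\vb\neq0$.
Put $\ub:=\yb-\xb$ and $\Hb_t:=\nabla^2f(\xb+t\ub)$, and consider the following functions of $t\in[0,1]$:
\begin{equation*}
a:=\ip{\Hb_t\ub,\ub},\quad b:=\ip{\Hb_t\vb,\ub},\quad c:=\ip{\Hb_t\vb,\vb}>0,\quad \rho:=\left(c/c(0)\right)^{\gamma}.
\end{equation*}
By \eqref{eq:gsc} and the assumption on $\vb$, the matrix $D^3f(\xb+t\ub)[\vb]$ lies between $\pm\rho\Hb_t$.
We can thus write it as $\rho(2\Gb_t-\Hb_t)$ with $0\preceq\Gb_t\preceq\Hb_t$.
By the symmetry of $D^3f$:
\begin{equation*}
b'=\rho\left(2\ip{\Gb_t\ub,\ub}-a\right),\qquad c'=\rho\left(2\ip{\Gb_t\vb,\ub}-b\right),\qquad \rho'=\gamma\rho c'/c.
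\end{equation*}
Our potential is
\begin{equation*}
V(t):=(1-t)\frac{b}{\rho}-C\frac{c}{\rho^2}.
\end{equation*}
Its initial value $V(0)$ is the right-hand side of \eqref{eq:gsc_minorant}, and $V(1)<0$.

Consider a time $t$ at which $V>0$.
Then $b>0$ and $z:=(1-t)b\rho/c>C$.
Put $\xi:=\ip{\Gb_t\vb,\ub}/b$.
The Cauchy-Schwarz inequality for $\Gb_t$, together with $\ip{\Gb_t\vb,\vb}\leq c$, gives $\ip{\Gb_t\ub,\ub}\geq\xi^2b^2/c$.
Hence:
\begin{equation*}
a+\Big(\frac{b}{\rho}\Big)'\geq\frac{b^2}{c}\left(2\xi^2-2\gamma\xi+\gamma\right),\qquad
\Big(\frac{c}{\rho^2}\Big)'=(1-2\gamma)(2\xi-1)\frac{b}{\rho}.
\end{equation*}
Since $2\xi^2-2\gamma\xi+\gamma\geq\gamma-\gamma^2/2\geq0$ and $z>C$, we obtain:
\begin{align*}
\frac{\rho}{b}\left[(1-t)a+V'\right]
&\geq z\left(2\xi^2-2\gamma\xi+\gamma\right)-1-C(1-2\gamma)(2\xi-1)\\
&\geq C\left(2\xi^2-2(1-\gamma)\xi+1-\gamma\right)-1\\
&\geq C\,\frac{1-\gamma^2}{2}-1=0.
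\end{align*}
If $V(0)\leq0$, then \eqref{eq:gsc_minorant} is trivial.
Otherwise, let $t_1\in(0,1)$ be the first zero of $V$. Then:
\begin{equation*}
B_f(\yb,\xb)=\int_0^1(1-t)a\,dt\geq-\int_0^{t_1}V'\,dt=V(0),
\end{equation*}
which proves \eqref{eq:gsc_minorant}.

If $r_{\nu}\leq1$, we argue as in Appendix \ref{app:gap}, with $C$ in place of $\psi(r)$.
This gives $F(\xb)-F^{\star}\leq\delta+(C-1)\lambda^2\leq\frac83\delta$.
If $r_{\nu}<1$, then \eqref{eq:gsc_minorant} applies to all $\vb$ near $\db$.
So $f-\ip{\wb,\cdot}$ is bounded below for all $\wb$ near $\pb$, and $-\pb\in\dom{g^{*}}$.
Existence and uniqueness follow as in Appendix \ref{app:existence}.
The threshold is sharp by Theorem \ref{th:existence}c) for $\nu=2$, and by Section \ref{subsec:gsc_example} for $2<\nu<3$.
\Eproof

\subsection{Proof of Theorem \ref{th:lines}: The condition along lines}
The last statement of the theorem was shown in Section \ref{subsec:radial}.
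For the first one, translating and rescaling the variable changes neither $r$ nor $M^2\lambda^2/\smin$.
We may therefore take $\xb=0$ and $M=1$.
We assume that \eqref{eq:problem} has no solution, and show that \eqref{eq:lines} fails.

\vspace{1ex}
\noindent\textbf{A recession direction.}
Since $g+\ip{\pb,\cdot}$ is bounded below, the function $f-\ip{\pb,\cdot}$ must have an unbounded sublevel set.
It is therefore nonincreasing, from every starting point, along some unit vector $\ub$ \cite[Section 8]{Rockafellar1970}.
With $\mu:=\ip{\Hb\db,\ub}$, this says that:
\begin{equation}\label{eq:recession}
B_f(\yb+s\ub,0)\leq B_f(\yb,0)+s\mu,\qquad\forall\,\yb\in\R^n,\ s\geq0.
\end{equation}
Take $\yb=0$, use \eqref{eq:values}, and let $s\to\infty$. This gives $\norm{\ub}_0^2\leq\mu$.
Then $\mu\leq\lambda\norm{\ub}_0\leq\lambda\sqrt{\mu}$, so:
\begin{equation}\label{eq:chain}
\smin\leq\norm{\ub}_0^2\leq\mu\leq\lambda^2.
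\end{equation}
This is the classical part of the criterion.
It now suffices to prove that $\mu=O(\lambda^2/\ln(1/r))$ when $r$ is below an absolute constant $r_0$.
Indeed, for $r\geq r_0$ the maximum in \eqref{eq:lines} equals $1$ if $c$ is small enough.
All constants in $O(\cdot)$ below are absolute.

\vspace{1ex}
\noindent\textbf{Normalization.}
Let $\eb:=\db/r$, which is a unit vector, and put:
\begin{equation*}
h:=\frac{r^2}{\lambda^2}B_f(\cdot,0)\geq0,\qquad \epsilon:=\frac{r\sqrt{\mu}}{\lambda}\leq r,\qquad b:=\frac{\epsilon^2}{r}\leq\epsilon.
\end{equation*}
The Hessian of $h$ at $0$ takes the values $1$, $b$ and some $a\leq\epsilon^2$ on the pairs $(\eb,\eb)$, $(\eb,\ub)$ and $(\ub,\ub)$, respectively.
We choose the parameters
\begin{equation*}
T:=\tfrac12\ln(1/\epsilon),\qquad s:=T^{-1/2},\qquad \tau:=\sqrt{\epsilon},\qquad \theta:=\frac{s}{s+T}\leq s^3.
\end{equation*}
If $r_0$ is small enough, then $s\leq1/2$ and $\epsilon/s\leq\tau\leq s^3$.

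Let $\varphi(t):=h(t\eb+s\ub)$.
We apply \eqref{eq:values} first on lines through the origin, and then on the line $s\ub+\R\eb$.
For $\abs{t}\leq1$, this gives:
\begin{align}
h(t\eb)&=\tfrac12t^2\left(1+O(\abs{t})\right),\label{eq:exp0}\\
\varphi(t)&=\tfrac12\left(t^2+2bst+as^2\right)\left(1+O(\abs{t}+s)\right),\label{eq:exp1}\\
\varphi(t)&=\varphi(0)+\varphi'(0)t+\tfrac12\varphi''(0)t^2\left(1+O(\abs{t})\right).\label{eq:exp2}
\end{align}
In addition, \eqref{eq:recession} reads:
\begin{equation}\label{eq:recession2}
0\leq\varphi(t)\leq h(t\eb)+s\epsilon^2.
\end{equation}

\noindent\textbf{The second derivative of $\varphi$.}
We have $(1-\theta)t\eb=(1-\theta)(t\eb+s\ub)+\theta(-T\ub)$.
Also, $h(-T\ub)\leq ae^T\leq\tau^3$ by \eqref{eq:values}.
The convexity of $h$ and \eqref{eq:exp0} then yield:
\begin{equation*}
\varphi(\pm\tau)\geq\frac{h(\pm(1-\theta)\tau\eb)-\theta\tau^3}{1-\theta}\geq\tfrac12\tau^2\left(1-\theta-O(\tau)\right).
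\end{equation*}
By \eqref{eq:recession2}, we also have $\varphi(\pm\tau)=O(\tau^2)$ and $0\leq\varphi(0)\leq\tau^4$.
On the other hand, \eqref{eq:exp2} shows that $\varphi(\tau)+\varphi(-\tau)-2\varphi(0)=\varphi''(0)\tau^2(1+O(\tau))$.
Therefore:
\begin{equation}\label{eq:second}
\varphi''(0)\geq1-O(s^3)\qquad\text{and}\qquad\varphi''(0)=O(1).
\end{equation}

\noindent\textbf{The first derivative of $\varphi$.}
Let $t_0:=\epsilon s$.
The difference $\varphi(t_0)-\varphi(-t_0)$ equals $2bst_0+O(\epsilon^2s^3)$ by \eqref{eq:exp1}.
It also equals $2\varphi'(0)t_0+O(t_0^3)$ by \eqref{eq:exp2} and \eqref{eq:second}.
Hence:
\begin{equation}\label{eq:first}
\varphi'(0)=bs+O(\epsilon s^2).
\end{equation}

\noindent\textbf{Conclusion.}
We evaluate \eqref{eq:recession2} at $t_1:=\epsilon/s\leq s^3$.
Using \eqref{eq:exp0}, \eqref{eq:exp2}, \eqref{eq:second}, \eqref{eq:first} and $\varphi(0)\geq0$, we find:
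\begin{equation*}
s\epsilon^2\geq\varphi(t_1)-h(t_1\eb)\geq\left(bs-O(\epsilon s^2)\right)t_1-O(s^3)t_1^2=b\epsilon-O(s\epsilon^2).
\end{equation*}
Thus $\sqrt{\mu}/\lambda=b/\epsilon=O(s)$.
Since $s^2=2/\ln(1/\epsilon)\leq2/\ln(1/r)$, we conclude that $\mu=O(\lambda^2/\ln(1/r))$.
By \eqref{eq:chain}, condition \eqref{eq:lines} fails if $c$ is a small enough absolute constant.
\Eproof

\end{document}
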